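# Family-wise error rate of threshold-wise testing for functional data: counterexamples and a short proof under added conditions

Claude

*Autonomous unpublished manuscript*

**Abstract**

Domain selection for functional data aims to locate the region where a null hypothesis fails. The main theorem of Abramowicz et al. (2019) asserts asymptotic strong control of the family-wise error rate (FWER) when $p$-values are adjusted over a data-driven family containing a superlevel set of the $p$-value function, at a threshold tending to zero. We show that this theorem is false as stated, even for the authors' threshold-wise testing procedure, so it cannot be proved at full strength. We give a short proof of a corrected version, for $p$-values computed from a common reference process. Besides asymptotic validity on the null region and pointwise consistency, it needs three conditions. The threshold must decrease slowly enough. The smallest null $p$-value must stay away from zero in probability. Finally, the reference process must have bounded first moments, and its integral over the null region must not concentrate. Gaussian examples show that none of the three can be deleted.

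**Keywords:** adjusted $p$-value function, data-driven family, permutation test

## 1 Introduction

In functional data analysis each observation is a curve or a surface, and rejecting a null hypothesis raises the question of where it fails. Given two samples of curves with means $\mu_1$ and $\mu_2$, for instance, one wants to select points at which $\mu_1(t)\ne\mu_2(t)$. The probability of selecting any point at which the means agree, which is the FWER, should be small.

Several methods adapt classical multiple testing to this task. Vsevolozhskaya et al. (2013) apply the closure principle of Marcus et al. (1976) to a fixed partition, and their guarantee concerns its cells. Pini and Vantini (2017) test all intervals, and their guarantee concerns intervals. Cox and Lee (2008) and Mrkvička et al. (2026) use resampling procedures based on extreme pointwise statistics. Abramowicz et al. (2019), henceforth *the report*, test integrated statistics on sets chosen from the data. Their *threshold-wise testing* (TWT) uses the level sets of the pointwise $p$-value function. Its justification is their Theorem 3.2, which claims asymptotic strong control of the FWER.

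In this paper we show that this theorem is false, and we prove its conclusion under the added conditions listed in the abstract. The report argues that a level set eventually coincides with the null region, which in general does not happen. We observe instead that the surplus part of the level set has small measure, and that the statistic is automatically bounded there. The resulting proof consists of three applications of Markov's inequality and one chain of inequalities. It needs no case distinction, no almost sure limit and no result of the report.

The framework and the idea of comparing a level set with the null region belong to the report. Reducing the FWER to one test on the true hypotheses is the standard argument of closed and step-down testing (Marcus et al. 1976; Romano and Wolf 2005). Integrating over a region estimated with a slowly varying threshold resembles the contact-set method of Linton et al. (2010). The report also has a journal version (Abramowicz et al. 2023). We have not checked the theorems as stated there, and our claims concern the 2019 text.

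Section 2 fixes the notation and recalls the original claim. Section 3 states the corrected theorem. Section 4 gives the counterexamples and an application to permutation tests, and Section 5 concludes. Proofs are in Appendix A.

## 2 Definitions and the testing problem

Let $D\subset\mathbb R^d$ be compact, and write $|S|$ for the Lebesgue measure of $S$. The null hypothesis holds on $\mathcal D_0\subseteq D$ and fails on $\mathcal D_1=D\setminus\mathcal D_0$. Put $N=\operatorname{cl}(\mathcal D_0)$. A sample of size $n$ gives an integrable statistic $T_n(t)$, $t\in D$, and a set $S$ is tested with $T_n^S=\int_S T_n(t)\,dt$.

The report leaves open how $p$-values are computed. We assume that they all come from one *reference process* $T_n^*$. With $\mathbb P^*$ and $\mathbb E^*$ denoting probability and expectation given the data,
$$
p_n(t)=\mathbb P^*\big[T_n^*(t)\ge T_n(t)\big],\qquad
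p_n^S=\mathbb P^*\big[T_n^{*S}\ge T_n^S\big],\qquad T_n^{*S}=\int_S T_n^*(t)\,dt .
$$
This covers permutation tests with the same permutations at all points, bootstrap tests, and tests with a known null law for the process. A set chosen from the data is held fixed under $\mathbb P^*$. Processes are jointly measurable, and outer probability is used where necessary.

**Definition 2.1.** A test is *asymptotically exact* if, under its null hypothesis, its $p$-value converges in law to the uniform distribution. It is *consistent* if, under its alternative, its $p$-value tends to zero in probability. As in the report, for sets these terms refer to fixed $S$ with $|S|>0$, and the null hypothesis means $|S\cap\mathcal D_1|=0$.

**Definition 2.2.** For a family $\mathcal F_n$ of measurable sets covering $D$, put
$$
\tilde p_n(t)=\sup_{S\in\mathcal F_n:\,t\in S}p_n^S,\qquad
\mathrm{FWER}_n(\alpha)=\mathbb P\big[\exists t\in N:\ \tilde p_n(t)\le\alpha\big].
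$$
The family gives *asymptotic strong control* if $\limsup_n\mathrm{FWER}_n(\alpha)\le\alpha$ for every $\alpha\in(0,1)$.

The TWT family consists of the sets $\{p_n\ge y\}$ and $\{p_n\le y\}$, $y\in[0,1]$. Members of measure zero may be kept or discarded without affecting our results.

**Claim 2.3** (Theorem 3.2 of the report). *Suppose that the tests on sets are asymptotically exact, and that the pointwise tests are asymptotically exact and consistent. If $\mathcal F_n$ almost surely contains $\{p_n\ge\varepsilon_n\}$ for some positive sequence $\varepsilon_n\to0$, then it gives asymptotic strong control.*

**Remark 2.1.** The report's proof asserts that $\mathcal F_n$ eventually contains $\mathcal D_0$. Pointwise limits do not give this. Suppose that $p_n$ is continuous and that $t_0\in\mathcal D_0$ is a limit of points of $\mathcal D_1$. With probability tending to one, $p_n(t_0)>\varepsilon_n$, and then $\{p_n\ge\varepsilon_n\}$ meets $\mathcal D_1$.

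## 3 Asymptotic control for data-driven families

We keep the following part of the original hypotheses.

**(H)** $\limsup_n\mathbb P[p_n^N\le a]\le a$ for all $a\in(0,1)$, and $p_n(t)\to0$ in probability for each $t\in D\setminus N$.

The hypotheses of Claim 2.3 imply (H) when $|N|>0$ and $|N\setminus\mathcal D_0|=0$. The latter equality is automatic when $\mathcal D_0$ is closed, as in comparisons of continuous means.

We add two conditions on the model. To state them, let
$$
Q_n(\delta)=\sup_{x\in\mathbb R}\mathbb P^*\big[x\le T_n^{*N}<x+\delta\big].
$$

**(C1)** $\displaystyle\lim_{\varepsilon\downarrow0}\limsup_n\mathbb P\Big[\inf_{t\in N}p_n(t)<\varepsilon\Big]=0$.

**(C2)** $\mathbb E^*|T_n^*(t)|\le1$ for all $t$ and $n$, and $\displaystyle\lim_{\delta\downarrow0}\limsup_n\mathbb P[Q_n(\delta)>\eta]=0$ for every $\eta>0$.

The constant 1 in (C2) is a normalization, since dividing $T_n$ and $T_n^*$ by the same positive function of the data changes no $p$-value. The second part of (C2) holds if the reference law of $T_n^{*N}$ converges in probability to a continuous law. It forces $|N|>0$.

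**Theorem 3.1.** *Let the $p$-values come from a reference process, and assume (H), (C1) and (C2). Then*
$$
b_n=\int_{D\setminus N}\mathbb E\,p_n(t)\,dt\longrightarrow0 .
$$
*Let $\varepsilon_n\in(0,1]$ satisfy $\varepsilon_n\to0$ and $b_n/\varepsilon_n^2\to0$. Every family that almost surely contains $\{p_n\ge\varepsilon_n\}$ gives asymptotic strong control. In particular, TWT does.*

The admissible thresholds depend on the unknown model through $b_n$. TWT does not need to know them, because it contains every superlevel set. The theorem assumes nothing about the sign or continuity of $T_n$, or about the rate of consistency.

**Remark 3.1.** On a fixed finite grid with counting measure, the report's argument needs only a slow threshold. Under the hypotheses of Claim 2.3, if $b_n/\varepsilon_n\to0$, then
$$
\mathbb P\big[\{p_n\ge\varepsilon_n\}\ne\mathcal D_0\big]\le\sum_{t\in\mathcal D_0}\mathbb P[p_n(t)<\varepsilon_n]+b_n/\varepsilon_n\to0 .
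$$
So $\tilde p_n\ge p_n^{\mathcal D_0}$ on $\mathcal D_0$ with probability tending to one, and control follows without (C1) or (C2).

## 4 Examples within the framework

### 4.1 Gaussian models in which control fails

Let $y_i=\mu+e_i$, $i=1,\dots,n$, where $\mu$ is continuous. The $e_i$ are independent copies of a continuous centered Gaussian process $e$, with known covariance and variance function $\sigma^2$. We test $\mu(t)=0$ with
$$
Z_n(t)=\sqrt n\,\bar y(t)/\sigma(t),\qquad T_n=Z_n^2,\qquad T_n^*=Z^2,
$$
where $Z$ is a copy of $e/\sigma$ independent of the data.

In each of the following three models, all pointwise tests and all tests on sets are exact and consistent. Each proposition therefore refutes Claim 2.3. The first also shows that no universal choice of threshold repairs it.

**Proposition 4.1** (the threshold). *Let $\varepsilon_n\to0$ be any sequence in $(0,1)$, and put $S_n=\{p_n\ge\varepsilon_n\}$. Let $D=[-1,1]$, and let $e$ be a standard normal variable, constant in $t$. There is a continuous $\mu$ for which (H), (C1) and (C2) hold, but the family $\{S_n,D\setminus S_n,D\}$ has $\limsup_n\mathrm{FWER}_n(\alpha)=1$ for every $\alpha\in(0,1)$.*

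The next two models concern TWT itself.

**Proposition 4.2** (condition (C1)). *Let $D=[0,1]$, let $e$ be standard Brownian motion, and let $\mu(t)=(t-\frac12)_+$. At $t=0$, where $\sigma$ vanishes, take $Z_n(0)$ and $Z(0)$ to be auxiliary independent standard normal variables. Then (H) and (C2) hold, but TWT has $\mathrm{FWER}_n(\alpha)\to1$ for every $\alpha\in(0,1)$.*

**Proposition 4.3** (condition (C2)). *Let $k\ge2$ and $D=\bigcup_{j=1}^k[2j,2j+1]$. On the $j$th interval let $\mu(t)=t-2j$ and $e(t)=\xi_j$, where the $\xi_j$ are independent standard normal variables. Then (H) and (C1) hold, but TWT satisfies*
$$
\liminf_n\mathrm{FWER}_n(\alpha)\ge1-\big(1-2\Phi(-2/\sqrt\alpha)\big)^k ,
$$
*where $\Phi$ is the standard normal distribution function. For each $\alpha\in(0,1)$, the right side tends to 1 as $k\to\infty$.*

### 4.2 Two-sample permutation tests

Consider the model of Section 4.3 of the report,
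$$
y_{ij}=\mu_i+e_{ij},\qquad i=1,2,\quad j=1,\dots,n_i,\quad n=n_1+n_2,
$$
with continuous means and $\mathcal D_0=\{\mu_1=\mu_2\}$. The statistic is $(\bar y_1(t)-\bar y_2(t))^2$, and the $p$-values use all permutations of the curves.

**Corollary 4.4.** *Let the $e_{ij}$ be i.i.d. centered elements of $C(D)$ that have $\mathbb E\|e_{11}\|_\infty^2<\infty$ and satisfy the central limit theorem in $C(D)$. Suppose that $n_1/n\to\lambda\in(0,1)$, that $|\mathcal D_0|>0$, and that the error variance is positive at every point of $\mathcal D_0$. Then TWT gives asymptotic strong control.*

The moment and central limit assumptions hold, for example, for every continuous Gaussian error process.

## 5 Conclusions

Theorem 3.2 of the report is false at its stated strength. For $p$-values computed from a reference process, its conclusion holds under (H), (C1), (C2) and a slowly decreasing threshold, and it then has an elementary proof. TWT meets the threshold requirement automatically.

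None of the three added conditions can simply be removed, although we do not claim that they are the weakest possible. Corollary 4.4 does not cover a fixed number of Monte Carlo permutations. The report's results on predefined families and on consistency are not considered here.

## A Proofs

**Proof of Theorem 3.1.** By (H) and bounded convergence, $b_n\to0$. Put
$$
S=\{p_n\ge\varepsilon_n\},\qquad A=S\setminus N,\qquad r_n=|A|/\varepsilon_n .
$$
We apply Markov's inequality three times.

1. For each $t$, $\mathbb P[t\in S]\le\mathbb E\,p_n(t)/\varepsilon_n$. Integrating over $D\setminus N$ gives $\mathbb E\,r_n\le b_n/\varepsilon_n^2\to0$.
2. If $T_n(t)>0$, then $p_n(t)\le1/T_n(t)$. Hence $T_n\le1/\varepsilon_n$ on $S$, and $T_n^A\le r_n$.
3. Since $\mathbb E^*|T_n^{*A}|\le|A|=\varepsilon_nr_n$, we have $\mathbb P^*[T_n^{*A}<-r_n]\le\varepsilon_n$. This is trivial if $r_n=0$.

By (C1), $N\subseteq S$ with probability tending to one. On that event $S$ is the disjoint union of $N$ and $A$, so 2 and 3 give
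$$
\inf_{t\in N}\tilde p_n(t)\ \ge\ p_n^S\ \ge\ \mathbb P^*\big[T_n^{*N}\ge T_n^N+2r_n\big]-\varepsilon_n\ \ge\ p_n^N-Q_n(2r_n)-\varepsilon_n .
$$
For all $\delta,\eta>0$,
$$
\mathbb P[Q_n(2r_n)>\eta]\le\mathbb P[2r_n>\delta]+\mathbb P[Q_n(\delta)>\eta],
$$
so $Q_n(2r_n)\to0$ in probability by 1 and (C2). Therefore, for $0<\eta<1-\alpha$,
$$
\limsup_n\mathrm{FWER}_n(\alpha)\le\limsup_n\mathbb P[p_n^N\le\alpha+\eta]\le\alpha+\eta .
$$
Let $\eta\downarrow0$. For TWT, take $\varepsilon_n=\min\{1,\,b_n^{1/3}+1/n\}$. ∎

**Facts shared by the Gaussian models.** We have $p_n(t)=2\Phi(-|Z_n(t)|)$, so the pointwise tests are exact and consistent. The TWT family consists of the sets $\{|Z_n|\le c\}$ and $\{|Z_n|\ge c\}$, $c\in[0,\infty]$. Since $\mathbb E^*T_n^*(t)=1$, Markov's inequality gives
$$
p_n^S\le|S|/T_n^S\qquad\text{whenever }T_n^S>0. \tag{1}
$$
The average of $T_n$ over a set $\{|Z_n|\ge c\}$ of positive measure is at least its average over $D$. Thus
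$$
p_n^S\le|D|/T_n^D\qquad\text{for such sets } S. \tag{2}
$$

Now fix $S$ with $|S|>0$. By the Karhunen–Loève expansion, $\int_SZ^2$ is a sum of independent $\chi_1^2$ variables with nonnegative weights totalling $|S|$. Its law is therefore continuous. This makes the test on $S$ exact, and it gives (C2) whenever $|N|>0$.

If $|S\cap\mathcal D_1|>0$, the triangle inequality in $L^2(S)$ gives
$$
(T_n^S)^{1/2}\ge\sqrt n\,\|\mu/\sigma\|_{L^2(S)}-O_{\mathbb P}(1)\to\infty .
$$
So the test on $S$ is consistent, by (1). Finally, $\mathcal D_0$ is closed, so (H) holds when $|N|>0$. It also holds when $|N|=0$, because then $p_n^N=1$.

**Proof of Proposition 4.1.** Define $c_n$ by $2\Phi(-c_n)=\varepsilon_n$, so that $S_n=\{|Z_n|\le c_n\}$. Put $a_n=\min\{c_n/2,\,n^{1/4}\}$. Then $a_n\to\infty$ and $a_n/\sqrt n\to0$. Choose $n(1)<n(2)<\cdots$ with $a_{n(k)}\ge k^2$, and let
$$
I_k=\Big[\frac1{2k},\frac1{2k-1}\Big],\qquad\text{so that}\quad|I_k|\ge\frac1{4k^2}.
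$$
Set $\mu=0$ on $[-1,0]$ and $\mu=a_{n(k)}/\sqrt{n(k)}$ on $I_k$, and interpolate linearly between consecutive intervals $I_k$. Then $\mu$ is continuous and $N=[-1,0]$.

We have $Z_n(t)=\sqrt n\,\mu(t)+\zeta$ with $\zeta$ standard normal. On $N$, the function $p_n$ thus equals a single uniform variable, which gives (C1).

Take $n=n(k)$ and suppose that $|\zeta|\le a_n/2$. This event has probability tending to one. Then $N\subseteq S_n$, and on $I_k$ we have $a_n/2\le Z_n\le3a_n/2<c_n$. The members of the family that meet $N$ are therefore $S_n$ and $D$, and both contain $I_k$. For each of them the integrated statistic is at least $|I_k|a_n^2/4\ge k^2/16$. By (1), $\tilde p_n\le32/k^2$ on all of $N$. Hence $\mathrm{FWER}_{n(k)}(\alpha)\to1$. ∎

**Proof of Proposition 4.2.** Here $N=[0,\frac12]$. Put $J=[\frac12,1]$. On $(0,\frac12]$ we have $Z_n(t)=B(t)/\sqrt t$ for a standard Brownian motion $B$. By the law of the iterated logarithm at zero, $|Z_n|$ is almost surely unbounded there. By continuity, $\{|Z_n|\ge c\}$ has positive measure for every finite $c$.

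Choose $t^*\in(0,\frac12)$ with $|Z_n(t^*)|>\max_J|Z_n|$. A set $\{|Z_n|\le c\}$ that contains $t^*$ also contains $J$, so its $p$-value is at most $1/T_n^J$ by (1). A set $\{|Z_n|\ge c\}$ that contains $t^*$ has $p$-value at most $1/T_n^D\le1/T_n^J$ by (2). Thus $\tilde p_n(t^*)\le1/T_n^J$, which tends to zero in probability. ∎

**Proof of Proposition 4.3.** The set $N=\{2,4,\dots,2k\}$ is finite, so (C1) holds. On the $j$th interval $Z_n(t)=\zeta_j+\sqrt n\,(t-2j)$, where the $\zeta_j$ are independent standard normal variables. Let $M=\max_j|\zeta_j|$, and choose $t^*\in N$ with $|Z_n(t^*)|=M$. Suppose that $\sqrt n>2M$. Almost surely, all TWT sets containing $t^*$ then have positive measure, because $k\ge2$ and the $|\zeta_j|$ are distinct.

A set $S=\{|Z_n|\le c\}$ containing $t^*$ has $c\ge M$. The function $Z_n$ maps the part of $S$ in the $j$th interval affinely onto $[u,v]$, where
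$$
u=\zeta_j,\qquad v=\min\{c,\ \zeta_j+\sqrt n\}\ge M .
$$
The average of $z^2$ over $[u,v]$ is $(u^2+uv+v^2)/3\ge v^2/4$. Hence $T_n^S/|S|\ge M^2/4$, and taking $c=\infty$ gives the same bound for $D$.

By (1) and (2), $\tilde p_n(t^*)\le4/M^2$. Consequently
$$
\mathrm{FWER}_n(\alpha)\ge\mathbb P\big[2/\sqrt\alpha\le M<\sqrt n/2\big],
$$
which converges to the stated bound. ∎

**Proof of Corollary 4.4.** Here $N=\mathcal D_0$. Put
$$
W_n=\sqrt{n_1n_2/n}\,(\bar y_1-\bar y_2),\qquad V_n=\frac1{n-1}\sum_{i,j}\|y_{ij}\|_\infty^2,
$$
and let $W_n^*$ be $W_n$ recomputed after a uniform random permutation of the curves. By the law of large numbers, $V_n$ converges in probability to a constant $V\in(0,\infty)$.

Take $T_n=W_n^2/V_n$ and $T_n^*=(W_n^*)^2/V_n$, with $0/0=0$. This rescaling changes no $p$-value. The variance formula for sampling without replacement shows that $\mathbb E^*W_n^*(t)^2$ is the sample variance of the $n$ pooled values at $t$. This is at most $V_n$, so $\mathbb E^*|T_n^*(t)|\le1$.

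*Condition (H).* The restrictions of the curves to $N$ are i.i.d., so the permutation test on $N$ is valid for every $n$. For $t\notin N$, we have $T_n(t)\to\infty$ in probability and $p_n(t)\le1/T_n(t)$.

For the remaining conditions we use the permutation central limit theorem (van der Vaart and Wellner 1996, Theorem 3.7.1), in the following case. Let both samples be i.i.d. from a law $P$, let $n_1/n\to\lambda\in(0,1)$, and let $\mathcal G$ be a $P$-Donsker class with $\sup_{g\in\mathcal G}|Pg|<\infty$. Consider $\sqrt{n_1}$ times the difference between the empirical measure of the first permuted group and the pooled empirical measure. Given the data, in probability, this converges weakly in $\ell^\infty(\mathcal G)$ to $\sqrt{1-\lambda}$ times the $P$-Brownian bridge.

Apply this to the evaluation maps at the points of $N$. The process just described is $\sqrt{n_2/n}\,W_n^*$, so
$$
\sup_h\big|\mathbb E^*h(W_n^*)-\mathbb E\,h(W)\big|\to0\quad\text{in probability}. \tag{3}
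$$
Here $W$ is the continuous centered Gaussian process on $N$ with the covariance of the errors, and $h$ ranges over the 1-Lipschitz maps $C(N)\to[-1,1]$.

*Condition (C1).* Fix $K>0$, and put $h_t(w)=\min\{1,(|w(t)|-K)_+\}$. The error variance is continuous and positive on the compact set $N$, so $\kappa=\inf_{t\in N}\mathbb E\,h_t(W)>0$. On the event $\sup_N|W_n|\le K$, relation (3) gives
$$
\inf_{t\in N}p_n(t)\ge\inf_{t\in N}\mathbb E^*h_t(W_n^*)\ge\kappa-o_{\mathbb P}(1).
$$
Hence
$$
\limsup_n\mathbb P\Big[\inf_Np_n<\kappa/2\Big]\le\limsup_n\mathbb P\Big[\sup_N|W_n|>K\Big].
$$
The right side tends to zero as $K\to\infty$, by the central limit theorem in $C(D)$.

*Condition (C2).* By (3) and continuous mapping, the reference law of $T_n^{*N}$ converges weakly, in probability, to the law of $V^{-1}\int_NW^2$. This law is continuous by the Karhunen–Loève expansion, since $\int_N\mathbb E\,W(t)^2\,dt>0$. By Pólya's theorem, applied along almost surely convergent subsequences, the distribution functions converge uniformly in probability. Thus $Q_n(\delta)\le\omega(\delta)+o_{\mathbb P}(1)$, where $\omega$ is the modulus of continuity of the limiting distribution function. Since $\omega(\delta)\to0$ as $\delta\downarrow0$, (C2) holds, and Theorem 3.1 applies. ∎
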